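# Shoreline Scheduling with Ordered Deadlines: A Proof by Insertion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single vehicle serves n customers located along a shoreline. Their deadlines, and their travel times from the starting point, are non-decreasing in shoreline order. Gendreau, Laporte and Solomon showed that some schedule minimizing the number of late customers serves its on-time customers in that order. This paper derives their theorem and its makespan counterpart from one inequality, obtained by inserting the customers one at a time into a sorted list. No earlier result is used. The assumption on the starting point, implicit in the original statements, cannot be omitted. The theorem is also shown to hold without the triangle inequality.

Keywords: scheduling, deadlines, shoreline, Robinson matrices.

## RÉSUMÉ

Un véhicule dessert n clients situés le long d'un rivage. Leurs échéances et leurs temps de parcours depuis le point de départ sont non décroissants dans l'ordre du rivage. Gendreau, Laporte et Solomon ont montré qu'un des horaires minimisant le nombre de retards dessert dans cet ordre les clients servis à temps. On en donne une preuve courte et autonome, par insertions successives. L'hypothèse sur le point de départ ne peut être omise, mais l'inégalité triangulaire est superflue.

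Mots-clés: ordonnancement, échéances, rivage, matrices de Robinson.

## 1. Introduction

We study a single processor that must execute jobs 1, ..., n. Job j takes $t_{ij}$ time units when it directly follows job i, and $t_{0j}$ units when it comes first. It is *late* if it finishes after its deadline $d_j$, and *on time* otherwise. The aim is to have as few late jobs as possible. In routing terms, the jobs are customers, 0 is the starting point of a vehicle, and the $t_{ij}$ are travel times.

When processing times do not depend on the sequence, the on-time jobs can be taken in deadline order (Jackson, 1955), and the problem is solved by the algorithm of Moore (1968). Gendreau, Laporte and Solomon (1991, 1995) showed that the sequence dependent problem is strongly NP-hard. They also identified a solvable case, built on the *shoreline* travel times of Psaraftis, Solomon, Magnanti and Kim (1990). If the deadlines follow the shoreline order, and the vehicle starts at the head of the shoreline, then the on-time jobs can again be taken in order. This is Theorem 2 of their 1991 report, to which all our comparisons refer.

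Their proof has two layers. The first is the fact that, without deadlines, the shoreline order gives a shortest route through any set of jobs. This is used without proof. The second is an argument by contradiction, which locates the first job that is late in the sorted sequence and applies the first layer to a suitably chosen prefix of a feasible sequence.

The shortest route property is well known for Robinson matrices, a class that contains the shoreline matrices. It follows from the folklore observation that the path 1, ..., n is a minimum spanning tree. It is also a special case of a theorem of Laurent and Seminaroti (2015) on quadratic assignment. Çela, Deineko and Woeginger (2020) prove a version with both endpoints fixed, for Demidenko matrices, by reversing subpaths. These results do not involve deadlines.

We replace both layers by one induction. It shows that, after sorting, job j finishes no later than some job $i \le j$ finished before sorting. This one inequality controls both the makespan and the deadlines. The inductive step is modelled on the insertion bound of Rosenkrantz, Stearns and Lewis (1977): in a metric space, a point can be added to a tour at a cost of at most twice its distance to any point of the tour. For a sorted shoreline route, the factor is one. We are not aware of an earlier use of this observation for the deadline problem.

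Section 2 contains the complete proof. Section 3 examines the assumptions on the starting point and the triangle inequality, and Section 4 concludes.

## 2. The shoreline case

Shoreline travel times are those for which, whenever $1 \le i \le k \le j \le n$,

(i) $t_{ii} = 0$,

(ii) $t_{ij} = t_{ji}$,

(iii) $t_{ik} \le t_{ij}$,

(iv) $t_{kj} \le t_{ij}$,

(v) $t_{ij} \le t_{ik} + t_{kj}$.

The deadlines are *ordered* if $d_1 \le \dots \le d_n$. The 1991 report lists no condition on the times $t_{0j}$, but its theorems are false without one (see Section 3). We express that the vehicle starts at the head of the shoreline by requiring, for $1 \le i \le j \le n$,

(vi) $0 \le t_{0i} \le t_{0j}$,

(vii) $t_{0j} \le t_{0i} + t_{ij}$.

These conditions hold if the vehicle starts at point 1, or at a point 0 that extends the shoreline, or at any job free of charge. Conditions (i)–(iv) and (vi) are assumed in all the results below. Conditions (v) and (vii) are used only in Theorem 3 and in the algorithm that follows it.

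A *sequence* is a list of distinct jobs processed from time 0, and a *schedule* is a sequence of all n jobs. A sequence is *feasible* if all its jobs are on time. Its *makespan* is the completion time of its last job. All times are non-negative, so completion times never decrease along a sequence.

**Lemma 1.** Let σ be an increasing sequence that contains job y but not job z. Inserting z at its sorted position adds at most $t_{yz}$ to the makespan.

**Proof:** Let p be the job preceding z after the insertion, with p = 0 if there is none. If z becomes last, then $y \le p < z$ and the increase is $t_{pz} \le t_{yz}$. Otherwise, let q follow z. The increase is $t_{pz} + t_{zq} - t_{pq}$, and y does not lie strictly between p and q.

- If $y \le p$, then $t_{pz} \le t_{yz}$ and $t_{zq} \le t_{pq}$, by (iv).
- If $y \ge q$, then $t_{zq} \le t_{yz}$ and $t_{pz} \le t_{pq}$, by (ii), (iii) and, when p = 0, (vi).

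In both cases the increase is at most $t_{yz}$. □

**Theorem 1.** Let $c_j$ be the completion times in a sequence π, and let $c'_j$ be the completion times when the same jobs are processed in increasing order. Then, for every job j of π,

$$c'_j \le \max\{c_i : i \text{ in } \pi,\ i \le j\}. \tag{1}$$

**Proof:** We use induction on the number of jobs, the case of one job being trivial. Let π end with the jobs y, z, in this order. Sort all jobs except z. By induction they satisfy (1), so they are all finished by time $c_y$. Now insert z. The jobs $j < z$ are unaffected and still satisfy (1). By Lemma 1, every job is finished by time $c_y + t_{yz} = c_z$, which gives (1) for $j \ge z$. □

Theorems 1 and 2 of the 1991 report now follow as Theorems 2 and 3.

**Theorem 2.** Let the deadlines be ordered. Sorting a feasible sequence keeps it feasible and does not increase its makespan. In particular, if any schedule is feasible, then (1, ..., n) is feasible and has minimum makespan.

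**Proof:** By (1), for each job j there is a job $i \le j$ with $c'_j \le c_i \le d_i \le d_j$. Moreover, $c_i$ is at most the original makespan. □

**Theorem 3.** Let the deadlines be ordered, and let (v) and (vii) also hold. Then some schedule minimizing the number of late jobs begins with all its on-time jobs, in increasing order.

**Proof:** Deleting a job z processed between a and b (possibly a = 0) delays no other job, because $t_{ab} \le t_{az} + t_{zb}$. Indeed, this is (v) or (vii) if the index z lies between a and b. Otherwise, one term on the right is already at least $t_{ab}$, by (ii)–(iv) or (vi).

Deleting the late jobs from an optimal schedule therefore leaves a feasible sequence. Sort it, which keeps it feasible by Theorem 2, and append the deleted jobs. The resulting schedule is optimal, and by optimality the appended jobs are still late. □

Under the assumptions of Theorem 3, it remains to find a feasible increasing sequence with as many jobs as possible. The following is the dynamic program of Gendreau, Laporte and Solomon, indexed by jobs served rather than jobs skipped. Let $f(j,k)$ be the least makespan of a feasible increasing sequence of k jobs ending with j. Set $f(0,0) = 0$ and $f(j,0) = f(0,k) = \infty$ for $j,k \ge 1$. Since it is never harmful to finish a prefix earlier, we have, for $1 \le j,k \le n$,

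$$g(j,k) = \min_{0 \le i < j}\{f(i,k-1) + t_{ij}\}, \qquad f(j,k) = \begin{cases} g(j,k) & \text{if } g(j,k) \le d_j,\\ \infty & \text{otherwise.}\end{cases}$$

The minimum number of late jobs is $n - k^*$, where $k^*$ is the largest k for which some $f(j,k)$ is finite. The computation takes $O(n^3)$ operations.

## 3. Role of the assumptions

Condition (vi) cannot be omitted. On a straight line, place the starting point at coordinate 0, job 2 at coordinate 2, and job 1 at coordinate 4. All the other conditions hold. The schedules (2, 1) and (1, 2) have makespans 4 and 6, respectively.

- With $(d_1,d_2) = (6,7)$, the schedule (1, 2) is feasible but does not minimize the makespan.
- With $(d_1,d_2) = (4,5)$, the only schedule without a late job is (2, 1).

Thus both theorems of the 1991 report need an assumption on the starting point.

The triangle inequalities (v) and (vii) play a different role. Without them, a late job may be useful as a shortcut. For instance, if $t_{01} = t_{12} = 1$, $t_{02} = 3$ and $(d_1,d_2) = (0,2)$, then job 2 is on time only when the late job 1 precedes it. Late jobs can then no longer be postponed, and the dynamic program above does not apply. The on-time jobs can nevertheless be taken in order, so Theorem 2 of the 1991 report holds with (vi) as its only assumption on the starting point.

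**Theorem 4.** Under (i)–(iv) and (vi) alone, with ordered deadlines, some schedule minimizing the number of late jobs processes its on-time jobs in increasing order.

**Proof:** Let π be an optimal schedule, with completion times $c_j$. Starting from the empty sequence, build an increasing sequence σ by treating the jobs in the order of π. *Skip* job z if σ already contains a job $y > z$ with $d_y < c_z$, and insert z otherwise. A skipped job is late in π, since $d_z \le d_y < c_z$.

We claim that once z has been treated, σ has makespan at most $c_z$. This is clear for the first job, and it is preserved when a job is skipped. Suppose that z is inserted and that x immediately precedes it in π. By Lemma 1, it suffices to find a job y in σ with $t_{yz} \le t_{xz}$. If x was inserted, take y = x. Otherwise, take a job y that caused x to be skipped, so that $y > x$ and $d_y < c_x \le c_z$. As z is not skipped, we have $x < y < z$, and (iv) applies. This proves the claim.

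Hence inserting z leaves the smaller jobs of σ unaffected, completes z by time $c_z$, and completes each larger job y of σ by time $c_z \le d_y$. Every job that is on time in π is therefore on time when inserted, and remains so. Append the skipped jobs to σ. By optimality of π, the resulting schedule has exactly the same on-time jobs as π, and these all lie in σ. □

## 4. Conclusion

For shoreline instances with ordered deadlines and a start at the head of the shoreline, the ordering theorems of Gendreau, Laporte and Solomon follow from inequality (1). Its proof needs one insertion bound and one induction, and it yields the deadline-free shortest route property at the same time. The triangle inequality serves only to postpone the late jobs, as the dynamic program requires. It is not needed to put the on-time jobs in order.
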